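# Optimal Rates for Estimating Toeplitz Covariance Matrices by Selecting Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spectral density of a Toeplitz covariance matrix has Hölder smoothness $\beta$, tapering attains the minimax rate under the spectral norm and banding does not. We ask whether shrinkage is really needed: how well can an estimator do if it must keep each averaged diagonal unchanged or set it to zero? Let $N$ be the total number of observed values. The best squared risk exceeds the minimax risk by a factor of exact order $(\log N)^{2/(2\beta+1)}$ for fixed sets of diagonals, and also for bands of data-driven width. The factor is $(\log\log N)^{2/(2\beta+1)}$ for sets drawn at random independently of the data. It is bounded for sets chosen from the data, and deleting a vanishing fraction of the diagonals of a band suffices. Any rate-optimal rule must, however, be able to choose among $\exp(N^c)$ sets for some $c>0$.

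**Keywords:** Banding, Littlewood conjecture, minimax rate, randomized rounding, spectral norm, tapering, Toeplitz covariance matrix.

**AMS Subject Classification:** Primary 62H12; secondary 62M15, 42A05.

## 1 Introduction

The covariance matrix of a stationary time series is Toeplitz, and estimates of it are used in prediction, resampling and signal detection. In high dimensions the sample autocovariances must be regularized. Banding (Wu and Pourahmadi (2009)) and thresholding (Xiao and Wu (2012)) keep some of them and discard the others. Tapering (McMurry and Politis (2010)) also shrinks some of those it keeps. This paper determines what is lost by not shrinking.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=(\sigma_{|s-t|})_{s,t\le p}$. The case $n=1$ is allowed. Write the spectral density, without the factor $1/2\pi$, as $f(x)=\sigma_0+2\sum_{m\ge1}\sigma_m\cos mx$. For $\beta>0$, let $\gamma$ be the largest integer strictly below $\beta$. The class $\mathcal F_\beta=\mathcal F_\beta(M_0,M)$ is defined by
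$$0\le f\le M_0,\qquad |f^{(\gamma)}(x)-f^{(\gamma)}(y)|\le M|x-y|^{\beta-\gamma}.$$
For a set of lags $S\subset\{0,\dots,p-1\}$, define the *selection estimator*
$$\hat\Sigma_S=\big(\tilde\sigma_{|s-t|}1\{|s-t|\in S\}\big)_{s,t\le p},\qquad \tilde\sigma_m=\frac1{n(p-m)}\sum_{l=1}^n\sum_{t=1}^{p-m}X_{l,t}X_{l,t+m}.$$
Banding is the case $S=\{0,\dots,k\}$. Put
$$N=np,\qquad L=\log N,\qquad \psi=(L/N)^{2\beta/(2\beta+1)}.$$

Cai, Ren and Zhou (2013) proved that $\psi$ is the minimax rate over $\mathcal F_\beta$ for the squared spectral norm, that tapering attains it, and that no band of fixed width does. Their bad spectral density depends on the bandwidth. The failure of banding could therefore be due to the fixed width, to the use of an interval of lags, or to the absence of shrinkage. Our main result separates these possibilities.

We assume that $N$ is sufficiently large and that
$$N^{1/(2\beta+1)}\log N\le p. \tag{1}$$
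This is their condition (7) with a logarithmic margin. It holds for large $p$ whenever $n$ is fixed.

**Theorem 1.** *For each class $\mathcal C$ of selection rules in the table,*
$$\inf_{\hat S\in\mathcal C}\ \sup_{\mathcal F_\beta}\ \mathbb E\|\hat\Sigma_{\hat S}-\Sigma\|^2\asymp\psi\,\Lambda^{2/(2\beta+1)}.$$

| | Rules in $\mathcal C$ | $\Lambda$ |
|---|---|---|
| (a) | fixed sets | $\log N$ |
| (b) | bands, with any data-driven width | $\log N$ |
| (c) | random sets independent of the data | $\log\log N$ |
| (d) | data-driven choices from a possibly random list of at most $\exp(\exp\sqrt{\log N})$ sets, the list being independent of the data | $\log\log N$ |
| (e) | all data-driven sets | $1$ |

Thus shrinkage is unnecessary, but it cannot be replaced by a cleverer fixed pattern or by model selection among polynomially many patterns.

The closest earlier result is Theorem 3 of Cai, Ren and Zhou (2013). Its proof gives the lower bound $\psi L^{2/(2\beta+1)-\epsilon}$ for fixed bands, under a growth condition that requires $\beta>3/4$ when $n=1$. Kabanava and Rauhut (2017) bounded the stochastic error of every fixed Toeplitz mask. The upper bound in (a) and (b) follows from the bias and variance bounds in either paper. Klockmann and Krivobokova (2024) gave a rate-optimal smoothing estimator. Huang, Ing and Tsay (2026) proved that a data-driven bandwidth is adaptively optimal over $\mathcal F_\beta$ for tapering; their guarantee for banding is over classes defined by covariance decay. For bandable matrices without Toeplitz structure, banding itself is optimal (Xiao and Bunea (2014)).

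Section 2 constructs the estimators, Section 3 states the lower bounds, and Section 4 discusses related questions. The theorems are proved in Section 5 and the lemmas in Section 6.

## 2 Methodology and Upper Bounds under the Spectral Norm

Positive constants $c,C$ depend only on $\beta,M_0,M$. Sequences are indexed by $m\ge0$ and multiplied coordinatewise, and finite vectors are padded with zeros. Let $T(a)=(a_{|s-t|})_{s,t\le p}$. For integers $1\le h\le k$, define the trapezoidal weights
$$\omega^{k,h}_m=\min\{1,(k+h-m)_+/h\},\qquad v^k=\omega^{k,k}.$$
So $\omega^{k,1}$ is a band and $v^k$ is the usual taper. For $1\le\Lambda\le L$, the bandwidth $K=K_\Lambda:=\lfloor(N\Lambda^2/L)^{1/(2\beta+1)}\rfloor$ satisfies
$$KL/N\asymp K^{-2\beta}\Lambda^2\asymp\psi\,\Lambda^{2/(2\beta+1)}. \tag{2}$$

The *rounding* of a weight vector $z$ is the random set that contains each lag $m$ independently with probability $z_m$. Given $K$, draw $\kappa$ uniformly from $\{K,\dots,2K-1\}$, independently of the data, and put
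$$h=\lfloor K/L\rfloor,\qquad w=\omega^{\kappa,h}.$$
The rounding of $w$ is a band with a narrow ragged edge at a random location. Random rounding of trapezoidal weights goes back to Révész (1990).

**Theorem 2.** *The band of width $K_L$ has risk at most $C\psi L^{2/(2\beta+1)}$ over $\mathcal F_\beta$. With $K=K_{\log L}$, the rounding of $w$ has risk at most $C\psi(\log L)^{2/(2\beta+1)}$.*

To reach the minimax rate, take $K=\lfloor N^{1/(2\beta+1)}\rfloor$, which undersmooths. The bias is now $o(\sqrt\psi)$, and so is the stochastic error at a typical frequency. The error is too large only at rare peaks, and we flatten these by deleting a few lags. Put
$$u=w-v^h\ge0,\qquad \eta=L^{-2\beta-1},\qquad w^d=w-ud\quad\text{for } d\in[0,\eta]^{3K}.$$
Given a pilot estimator $\bar\Sigma$, let $\hat d$ minimize $\|T(w^d\tilde\sigma)-\bar\Sigma\|$. This is a semidefinite program. Let $\hat S$ be the rounding of $w^{\hat d}$. Then $\hat S$ is the band $\{0,\dots,\kappa+h-1\}$ with an expected fraction $O(1/L)$ of its lags removed.

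**Theorem 3.** *For every pilot $\bar\Sigma$ and every $\Sigma\in\mathcal F_\beta$,*
$$\big(\mathbb E\|\hat\Sigma_{\hat S}-\Sigma\|^2\big)^{1/2}\le2\big(\mathbb E\|\bar\Sigma-\Sigma\|^2\big)^{1/2}+CN^{-\beta/(2\beta+1)}(\log L)^{3/2}. \tag{3}$$
*In particular, $\hat\Sigma_{\hat S}$ has risk at most $C\psi$ when $\bar\Sigma$ is the optimal tapering estimator.*

**Remark 1.** Taking $\bar\Sigma=\Sigma$ shows that the best subset of diagonals beats the minimax rate:
$$\sup_{\mathcal F_\beta}\mathbb E\min_S\|\hat\Sigma_S-\Sigma\|^2\le CN^{-2\beta/(2\beta+1)}(\log L)^3=o(\psi).$$
By the triangle inequality, the rule $\arg\min_S\|\hat\Sigma_S-\bar\Sigma\|$ therefore also satisfies (3). This rule uses neither randomization nor $\beta$, so it is adaptive whenever the pilot is.

## 3 Lower Bounds under the Spectral Norm

The first bound says that no fixed pattern of lags has a better rate than a band.

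**Theorem 4.** $\displaystyle\min_S\sup_{\mathcal F_\beta}\mathbb E\|\hat\Sigma_S-\Sigma\|^2\ge c\psi L^{2/(2\beta+1)}.$

The underlying reason is Littlewood's conjecture, proved by Konyagin (1981) and by McGehee, Pigno and Smith (1981): every sum of $k$ distinct characters of the circle has $L^1$ norm at least $c\log k$.

In the next two theorems the minimum is inside the expectation. They therefore apply even to an oracle that sees both the data and $\Sigma$.

**Theorem 5.** $\displaystyle\sup_{\mathcal F_\beta}\mathbb E\min_{0\le k<p}\|\hat\Sigma_{\{0,\dots,k\}}-\Sigma\|^2\ge c\psi L^{2/(2\beta+1)}.$

**Theorem 6.** *Let $50(\beta+1)\le q\le\sqrt L$. If $\mathcal L$ is a possibly random list of at most $\exp(N^{1/q})$ sets, independent of the data, then*
$$\sup_{\mathcal F_\beta}\mathbb E\min_{S\in\mathcal L}\|\hat\Sigma_S-\Sigma\|^2\ge c\psi(\log q)^{2/(2\beta+1)}.$$

For Theorem 6 the spectral density cannot be tailored to $S$. We use one prior under which each fixed set fails with overwhelming probability.

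Theorems 2, 4 and 5 give parts (a) and (b) of Theorem 1. Theorem 2, with Theorem 6 for $q=\sqrt L$, gives (c) and (d). Theorem 3 and the minimax lower bound $c\psi$ of Cai, Ren and Zhou (2013, Theorem 5) give (e).

## 4 Discussions

Take $q$ to be a large constant in Theorem 6. It follows that a rule with risk $O(\psi)$ must use at least $N^c$ bits of information from the data in choosing its lags, where $c>0$ depends on the constant in the risk bound. The rule of Theorem 3 uses $O(N^{1/(2\beta+1)})$ bits. Optimal tapering weights use none.

Double logarithms also occur in Ul'yanov's problem on uniformly convergent rearrangements of Fourier series; see Révész (1990), Konyagin (2003) and the recent preprint [20]. There the function is known, there is no noise, and a whole chain of sets must be controlled. Our proofs do not use those results. In particular, Theorem 3 accepts a double logarithm in the bias and recovers the loss from the stochastic error.

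We have not determined the exact rate for all list sizes between those in (d) and (e), nor whether the power of $\log L$ in Remark 1 can be removed. The results are asymptotic, and we do not claim that selection is preferable to tapering in practice.

## 5 Proofs of Main Theorems

### 5.1 Preliminaries

Write $f_a(x)=a_0+2\sum_{m\ge1}a_m\cos mx$. Integrals, convolutions and the norms $\|\cdot\|_s$ on the circle use $dx/2\pi$. Vector norms are $|\cdot|_1$ and $|\cdot|_2$. Every $K$ below satisfies
$$N^{1/(2\beta+2)}\le K\le(NL)^{1/(2\beta+1)},$$
and the lemmas hold uniformly in this range. Here $K=o(p)$ by (1), $KL=o(N)$, and $\log K\asymp L$.

Let $\phi^k_m=(1-m/k)_+$, so that $f_{\phi^k}\ge0$ is the Fejér kernel and $v^k=2\phi^{2k}-\phi^k$. For $k\le p$, the value $f_{\phi^ka}(x)$ is a Rayleigh quotient of $T(a)$. This gives the second of the inequalities
$$\|T(a)\|\le\|f_a\|_\infty,\qquad \|f_{v^ka}\|_\infty\le3\|T(a)\|\quad(2k\le p), \tag{4}$$
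the first being standard. Next, for $|x|\le\pi$,
$$|f_{\omega^{k,h}}(x)|=\frac{|\sin((2k+h)x/2)\sin(hx/2)|}{h\sin^2(x/2)}\le C\min\Big\{k,\frac1{|x|},\frac1{hx^2}\Big\}.$$
By Jackson's theorem (Zygmund (2002), Chapter III), $f$ is uniformly within $Ck^{-\beta}$ of a trigonometric polynomial of degree $k$. Hence
$$\|f_{\omega^{k,h}}\|_1\le C\log\frac{2k}h,\qquad \|f-f_{\omega^{k,h}\sigma}\|_\infty\le Ck^{-\beta}\log\frac{2k}h,\qquad \sum_{m>k}\sigma_m^2\le Ck^{-2\beta}. \tag{5}$$

By Bernstein's inequality, the supremum norm of a polynomial of degree $k$ is at most twice its maximum modulus over $8k$ equispaced points. So if $g\in\mathbb R^{3K}$ has independent standard normal or random sign coordinates, then
$$\mathbb E\|f_{ag}\|_\infty^2\le CL|a|_2^2. \tag{6}$$

The following lemma transfers such bounds to the sample autocovariances. Put $\xi=(\tilde\sigma_m-\sigma_m)_{m<3K}$ and
$$Y_1=\sqrt N\xi,\qquad Y_2=\sqrt N\big(\mathbb E|\tilde\sigma_m|-|\tilde\sigma_m|\big)_{m<3K}.$$

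**Lemma 1.** *Assume only that $0\le f\le M_0$.*

*(i) There is a random variable $\rho\ge0$ with $\mathbb E\rho^4\le C$ such that $\mathbb E\Phi(Y_i)\le\mathbb E\Phi(\rho g)$ for $i=1,2$ and all convex $\Phi\ge0$. Here $g$ is standard normal and independent of $\rho$.*

*(ii) There is an event $\mathcal E$ of probability at least $7/8$ such that every 1-Lipschitz $H$ satisfies $\operatorname{Var}H(Y_1)\le C$ and*
$$\mathbb P\big(\mathcal E\cap\{|H(Y_1)-\mathbb EH(Y_1)|>C+t\}\big)\le2e^{-ct^2},\qquad t>0.$$

For fixed $a$ and $s\ge2$, part (i) and the corresponding Gaussian bounds give
$$\begin{gathered}\mathbb E\xi_m^2\le C/N,\qquad \mathbb E\|f_{a\xi}\|_\infty^2\le C|a|_2^2L/N,\\ \mathbb E\|f_{a\xi}\|_s\le C|a|_2\sqrt{s/N},\qquad \mathbb E\max_{k\le K}\|f_{1_{[0,k]}\xi}\|_\infty^2\le CKL/N.\end{gathered} \tag{7}$$

### 5.2 Proof of Theorem 2

By (4), (5) and (7), the band of width $K$ has risk at most $C(K^{-2\beta}L^2+KL/N)$. The first claim follows from (2).

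Let $S$ be the rounding of $z\in[0,1]^{3K}$, where $z$ may depend on $\kappa$ and the data. Let $S'$ be a conditionally independent copy. Conditionally, the coordinates of $1_S-1_{S'}$ are independent and symmetric, with variances $2z_m(1-z_m)$. Jensen's inequality and (6) give
$$\mathbb E\|\hat\Sigma_S-T(z\tilde\sigma)\|^2\le CL\,\mathbb E\sum_mz_m(1-z_m)\tilde\sigma_m^2. \tag{8}$$
A lag $m$ lies in the edge $(\kappa,\kappa+h)$ with probability at most $1/L$, and only if $K<m<3K$. Thus
$$L\,\mathbb E\sum_{\kappa<m<\kappa+h}\tilde\sigma_m^2\le C(K^{-2\beta}+K/N). \tag{9}$$
This bounds (8) for $z=w$. By (5) and (7), the risk of $T(w\tilde\sigma)$ is at most $C(K^{-2\beta}\log^2L+KL/N)$. Apply (2) again. ∎

### 5.3 Proof of Theorem 3

Put $\epsilon=N^{-\beta/(2\beta+1)}$. Then $K^{-\beta}\asymp\sqrt{K/N}\asymp\epsilon$ and $h^{-\beta}\asymp\epsilon L^\beta$. We have
$$w^d_m(1-w^d_m)\le1\{\kappa<m<\kappa+h\}+\eta1\{m>h\},\qquad \sum_{h<m<3K}\mathbb E\tilde\sigma_m^2\le C\epsilon^2L^{2\beta}.$$
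By (8) and (9), the mean squared error due to rounding is at most $C\epsilon^2$. The definition of $\hat d$ gives
$$\|T(w^{\hat d}\tilde\sigma)-\Sigma\|\le2\|\bar\Sigma-\Sigma\|+\min_d\|T(w^d\tilde\sigma)-\Sigma\|.$$
Decompose
$$w^d\tilde\sigma-\sigma=(w-1)\sigma+v^h\xi+u(\xi-d\tilde\sigma).$$
By (5) and (7), the first two terms contribute at most $C\epsilon^2\log^2L$ and $ChL/N\le C\epsilon^2$ to the mean square. It remains to show, for each fixed $\kappa$, that
$$W:=\min_{d\in[0,\eta]^{3K}}\|f_{u(\xi-d\tilde\sigma)}\|_\infty\quad\text{satisfies}\quad \mathbb EW^2\le C\epsilon^2\log^3L. \tag{10}$$

*Case 1: $\sigma_0\le L^{-1-1/\beta}$.* Apply (5) to $v^k$ with $k=\lceil L^{1/\beta}\rceil$. Since $|\sigma_m|\le\sigma_0$, we get $\|f\|_\infty\le4k\sigma_0+Ck^{-\beta}\le C/L$. Take $d=0$ and apply (7) to the rescaled data. This gives $\mathbb EW^2\le CL^{-2}KL/N\le C\epsilon^2$.

*Case 2: $\sigma_0>L^{-1-1/\beta}$.* Write $\sigma_{-j}=\sigma_j$. For $h<m<3K$, the Gaussian fourth moment formula gives
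$$n(p-m)\operatorname{Var}\tilde\sigma_m\ge\sigma_0^2-\sum_{j\in\mathbb Z}|\sigma_{j+m}\sigma_{j-m}|\ge\sigma_0^2-Ch^{-\beta}\ge\sigma_0^2/2.$$
The second step uses Cauchy–Schwarz and (5), since one of $|j\pm m|$ is at least $m$. By hypercontractivity, the $L^1$ and $L^2$ norms of a quadratic polynomial in Gaussian variables are comparable. So, with $\nu=2\beta+3+1/\beta$,
$$\tfrac\eta2\sqrt N\,\mathbb E|\tilde\sigma_m|\ge2L^{-\nu},\qquad h<m<3K. \tag{11}$$

Let $\mathcal A$ be the set of vectors $a_m=2u_m\int\cos(my)\,\lambda(dy)$, where $\lambda$ ranges over signed measures of total variation at most one. It is compact and convex, and its members are supported on $h<m<3K$. For every $z$ we have $\|f_{uz}\|_\infty=\max_{\mathcal A}\langle a,z\rangle$. Also $f_a(x)=\int[f_u(x-y)+f_u(x+y)]\lambda(dy)$, so (5) gives
$$|a_m|\le2,\qquad \|f_a\|_1\le C\log L\qquad(a\in\mathcal A). \tag{12}$$
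By the minimax theorem for bilinear forms,
$$W=\max_{a\in\mathcal A}\Big\{\langle a,\xi\rangle-\eta\sum_m(a_m\tilde\sigma_m)_+\Big\}.$$
Since $t_+=(|t|+t)/2$, the expression in braces equals
$$(1-\tfrac\eta2)\langle a,\xi\rangle+\tfrac\eta2\langle|a|,\mathbb E|\tilde\sigma|-|\tilde\sigma|\rangle-\tfrac\eta2\langle|a|,\mathbb E|\tilde\sigma|\rangle-\tfrac\eta2\langle a,\sigma\rangle,$$
with absolute values taken coordinatewise. By (11), the third term acts as an $\ell_1$ penalty on $a$. Define
$$\Phi_1(y)=\max_{\mathcal A}\{\langle a,y\rangle-L^{-\nu}|a|_1\},\qquad \Phi_2(y)=\max_{\mathcal A}\{\langle|a|,y\rangle-L^{-\nu}|a|_1\}.$$
These functions are convex, nonnegative and zero at the origin, so $\Phi_i(ty)\le\Phi_i(y)$ for $0\le t\le1$. Therefore
$$W\le N^{-1/2}\{\Phi_1(Y_1)+\Phi_2(Y_2)\}+\eta\|f_{u\sigma}\|_\infty.$$
The last term is at most $C\eta\epsilon L^\beta\le C\epsilon$ by (5). The next lemma shows that the penalty replaces the factor $L$ in (6) by a power of $\log L$.

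**Lemma 2.** *With $\rho$ and $g$ as in Lemma 1, $\mathbb E\Phi_i(\rho g)^2\le CK\log^3L$ for $i=1,2$.*

Applying Lemma 1(i) to $\Phi_i^2$ now proves (10). ∎

### 5.4 Proof of Theorem 4

Call $S$ *dense* if $|S\cap[1,K]|\ge K/2$, and *thin* otherwise. Dense sets have a large stochastic error, whatever their bias.

**Lemma 3.** *Let $M_0/4\le f\le M_0$. Suppose that $a\in[0,1]^{2K}$ has $a_m=1$ for at least $K/2$ indices $m\ge1$, and let $b$ be a fixed continuous real function. Then*
$$\mathbb P\big(\mathcal E\cap\{\|f_{a\xi}+b\|_\infty\le c\sqrt{KL/N}\}\big)\le2\exp(-cK^{2/3}).$$

Thin sets have a large bias on the following family. Let $x_j=2\pi j/(4K)$ for $0\le j<4K$. For $\zeta\in\mathbb C^{4K}$, put $\hat\zeta(m)=(4K)^{-1}\sum_j\zeta_je^{-imx_j}$, and define $\Sigma_\zeta$ by
$$\sigma_0=M_0/2,\qquad \sigma_m=\tau K^{-\beta}v^K_m\operatorname{Re}\hat\zeta(m)\quad(m\ge1).$$

**Lemma 4.** *There is a constant $\tau>0$ such that $\Sigma_\zeta\in\mathcal F_\beta$ and $f\ge M_0/4$ whenever $\max_j|\zeta_j|\le2$.*

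If $0\notin S$, then $\|\hat\Sigma_S-\Sigma_\zeta\|\ge M_0/2$, so such sets may be ignored. If $0\in S$, then (4) gives
$$3\|\hat\Sigma_S-\Sigma_\zeta\|\ge\|f_{v^K1_S\xi}-\tau K^{-\beta}b_{S,\zeta}\|_\infty, \tag{13}$$
where
$$b_{S,\zeta}(x)=2\sum_{m\ge1}\mu_m\operatorname{Re}\hat\zeta(m)\cos mx,\qquad \mu_m=(v^K_m)^21\{m\notin S\}.$$

**Lemma 5.** *Let $S$ be thin and let $1\le r\le K/2$ be an integer. There is a polynomial $F(x)=\sum_{-2K<m\le K}\hat F(m)e^{imx}$ with real coefficients such that*
$$\|F\|_\infty\le1,\qquad \|F\|_2^2\le1/r,\qquad \sum_{m\ge1}\mu_m\hat F(m)\ge c\log(K/r).$$

Take $K=K_L$. If $S$ is dense, take $\zeta=0$. By (13) and Lemma 3, the risk is at least $cKL/N$.

If $S$ is thin, take $r=1$ and $\zeta_j=F(x_j)$. Then $\hat\zeta(m)=\hat F(m)$ for $1\le m<2K$, so $b_{S,\zeta}(0)\ge cL$. Since $\mathbb E\xi=0$, (13) and Jensen's inequality show that the risk is at least $cK^{-2\beta}L^2$. In both cases (2) completes the proof. ∎

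### 5.5 Proof of Theorem 5

We need one density that is bad for all narrow bands at once. The following is a finite version of the known fact that all Fourier partial sums of a continuous function can be large; see Busko (1970).

**Lemma 6.** *There is a density $f\ge M_0/4$ in $\mathcal F_\beta$, of degree less than $2K$, such that $\|f-f_{1_{[0,k]}\sigma}\|_\infty\ge cK^{-\beta}L$ for all $0\le k\le K$.*

Use this density with $K=2\lfloor\delta K_L\rfloor$, where $\delta\in(0,1/2)$ is a constant to be chosen. Write $e_k=3\|\hat\Sigma_{\{0,\dots,k\}}-\Sigma\|$.

For all $k\ge K$, (4) gives $e_k\ge\|f_{v^{K/2}\xi}\|_\infty$. By Lemma 3 with $K/2$ in place of $K$, this is at least $c\sqrt{KL/N}$ with probability at least $3/4$.

For $k<K$, the error sequence is unchanged by multiplication by $v^{2K}$. By (4), (7) and Markov's inequality, with probability at least $3/4$,
$$\min_{k<K}e_k\ge cK^{-\beta}L-C\sqrt{KL/N}.$$
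The constants do not depend on $\delta$, and $K^{-\beta}L\ge(2\delta)^{-\beta-1/2}\sqrt{KL/N}$. For small $\delta$ we obtain $\min_ke_k\ge c\sqrt{KL/N}$ with probability at least $1/2$. Now use (2). ∎

### 5.6 Proof of Theorem 6

Take $K=K_{\log q}$ and $s=q/(2\beta+2)$. Then $25\le s\le\sqrt L$ and $\log s\asymp\log q$. Condition on $\mathcal L$, which has at most $\exp(K^{1/s})$ members. Note that $K^{1/s}\ge\exp\sqrt L\to\infty$.

Draw $\Sigma_\zeta$ from the prior $\zeta_j=\varepsilon_j+i\varepsilon_j'$, where all $\varepsilon_j,\varepsilon'_j$ are independent random signs.

**Lemma 7.** *If $S$ is thin, then $\mathbb P(\|b_{S,\zeta}\|_s\le c\log s)\le4\exp(-cK^{2/s})$.*

A polynomial $P$ of degree less than $2K$ satisfies $\|P\|_\infty\le\sqrt{4K}\|P\|_2$, and hence
$$\|P\|_s\le(4K)^{1/2-1/s}\|P\|_2. \tag{14}$$
So $y\mapsto\|f_{v^K1_Sy}\|_s$ is $CK^{1/2-1/s}$-Lipschitz. Given $\zeta$, apply (7) and Lemma 1(ii) with $t=K^{1/s}$ to get
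$$\mathbb P\big(\mathcal E\cap\{\|f_{v^K1_S\xi}\|_s>C\sqrt{Ks/N}\}\big)\le2\exp(-cK^{2/s}).$$
Use this bound and Lemma 7 for the thin members of $\mathcal L$. Use Lemma 3, given $\zeta$, for the dense members. The event $\mathcal E$ does not depend on $S$, and the other failure probabilities sum to $o(1)$.

Thus, with probability at least $7/8-o(1)$, the right side of (13) is at least $c\sqrt{KL/N}$ for every dense $S\in\mathcal L$, and at least
$$cK^{-\beta}\log s-C\sqrt{Ks/N}\ge c'\sqrt{KL/N}$$
for every thin $S\in\mathcal L$. The last step uses (2) and $s=o(L)$. Averaging over $\mathcal L$ and using (2) proves the bound under the prior, and hence for the supremum. ∎

## 6 Proofs of Auxiliary Lemmas

### 6.1 Proof of Lemma 1

Stack the data as $X=\Gamma Z$, where $\Gamma=I_n\otimes\Sigma^{1/2}$ and $Z\sim\mathcal N(0,I_N)$. For $a\in\mathbb R^{3K}$, put $a'_m=pa_m/(p-m)$. Then
$$a_0\tilde\sigma_0+2\sum_{m\ge1}a_m\tilde\sigma_m=Z^\top A(a)Z,\qquad A(a)=N^{-1}\Gamma\,(I_n\otimes T(a'))\,\Gamma. \tag{15}$$
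Let $J=J(Z)$ be the Jacobian of $Z\mapsto Y_1$. It is linear in $Z$. We first show that $\mathbb E\|J\|^4\le C$.

For a unit vector $y$, take $a=(y_0,y_1/2,y_2/2,\dots)$, so that $J^\top y=2\sqrt NA(a)Z$. Let $I(x)=N^{-1}\sum_l|\sum_tX_{l,t}e^{itx}|^2$ be the averaged periodogram. Since $T(a')\mathbf X_l$ is a truncated convolution, Parseval's identity gives
$$|J^\top y|_2^2\le4M_0\int f_{a'}^2I=4M_0\int f_{a'}^2\,(I*f_{v^{6K}})\le C\|I*f_{\phi^{12K}}\|_\infty.$$
Here we used that $f_{a'}^2$ has degree less than $6K$, and that $f_{v^{6K}}\le2f_{\phi^{12K}}$.

For each $x$, we have $I*f_{\phi^{12K}}(x)=Z^\top B_xZ$, where $B_x$ is positive semidefinite, $\operatorname{tr}B_x\le M_0$ and $\|B_x\|\le12KM_0/N$. With $t=N/(48KM_0)\ge L$, it follows that $\mathbb E\exp(tZ^\top B_xZ)\le e^{2tM_0}$. Hence $\mathbb P(Z^\top B_xZ>2M_0+z)\le N^{-z}$ for $z>0$. A union bound over $96K\le N$ grid points proves $\mathbb E\|J\|^4\le C$.

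(i) The Maurey–Pisier inequality (Pisier (1986), Theorem 2.2) states that
$$\mathbb E\Phi(G(Z)-\mathbb EG(Z))\le\mathbb E\Phi\big(\tfrac\pi2G'(Z)Z'\big)$$
for convex $\Phi$, integrable locally Lipschitz $G$, and an independent copy $Z'$ of $Z$. The maps $Z\mapsto Y_1$ and $Z\mapsto Y_2$ both satisfy $\|G'\|\le\|J\|$ almost everywhere. Given $Z$, the vector $G'(Z)Z'$ is therefore Gaussian with covariance at most $\|J\|^2$ times the identity. Adding an independent centered Gaussian vector can only increase the expectation of $\Phi$. So we may take $\rho=\frac\pi2\|J\|$.

(ii) The variance bound follows from the Gaussian Poincaré inequality. Let $\mathcal E=\{\|J(Z)\|\le C_1\}$, with $C_1$ large enough that $\mathbb P(\mathcal E)\ge7/8$. This is a convex set of values of $Z$, so $H(Y_1)$ is $C_1$-Lipschitz on it. Extend it to a $C_1$-Lipschitz function $\bar H$ on $\mathbb R^N$. Both variables have bounded variance and they agree on $\mathcal E$, so their means differ by at most $C$. Gaussian concentration for $\bar H$ finishes the proof. ∎

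### 6.2 Proof of Lemma 2

Condition on $\rho=r$. By (12) and the Poincaré inequality, $\operatorname{Var}\Phi_i(rg)\le Cr^2K$. The Sudakov–Fernique comparison remains valid when the same deterministic function is added to both processes (Vitale (2000)). Since $a\mapsto|a|$ is a contraction, it gives $\mathbb E\Phi_2(rg)\le\mathbb E\Phi_1(rg)$. So it suffices to bound $\mathbb E\Phi_1(rg)$.

We have $\langle a,g\rangle=\frac12\int f_af_g$. By (6) and (12), $\mathbb E\Phi_1(rg)\le Cr\sqrt{KL}\log L$. This is enough for $r>L$, because $\mathbb E\rho^21\{\rho>L\}\le C/L^2$. For $r\le L$,
$$\Phi_1(rg)\le r\max_{\mathcal A}\{\langle a,g\rangle-L^{-\nu-1}|a|_1\},$$
and we show that this maximum has mean at most $C\sqrt K(\log L)^{3/2}$. The idea of clipping a random Fourier sum and treating the excess separately comes from de Leeuw, Kahane and Katznelson (1977).

Let $y_j=\pi j/(3K)$ for $0\le j<6K$. By discrete orthogonality we may write
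$$g_m=(3K)^{-1/2}\sum_jz_j\cos my_j,\qquad 1\le m<3K,$$
with independent standard normal $z_j$. Split $g=g'+g''$, where $g'$ collects the terms with $|z_j|\le t$ and $t^2=8(\nu+2)\log L$. Bernstein's inequality in $L^1$ gives $\sum_j|f_a(y_j)|\le CK\|f_a\|_1$. Hence
$$\langle a,g'\rangle\le t(3K)^{-1/2}\sum_j|f_a(y_j)|\le C\sqrt K(\log L)^{3/2}.$$

For $|\theta|\le1$, symmetry and Cauchy–Schwarz give
$$\mathbb E\exp(\theta z_j1\{|z_j|>t\})\le1+\theta^2\,\mathbb Ez_j^2e^{|z_j|}1\{|z_j|>t\}\le1+C\theta^2e^{-t^2/4}.$$
Since $L^{\nu+2}\le\sqrt{3K}$, independence yields $\mathbb E\exp(\pm L^{\nu+2}g''_m)\le C$. Thus $\mathbb E(|g''_m|-L^{-\nu-1})_+\le Ce^{-L}$. Using $|a_m|\le2$, we conclude that
$$\mathbb E\max_{\mathcal A}\{\langle a,g''\rangle-L^{-\nu-1}|a|_1\}\le CK/N\le C.\qquad∎$$

### 6.3 Proof of Lemma 3

Put $V=f_{a\xi}+b$ and $\Delta=\sqrt{KL/N}$. By (15), $V(x)$ equals $Z^\top A_xZ$ plus a constant, where $A_x=A((a_m\cos mx)_m)$. Since $f\ge M_0/4$,
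$$\|A_x\|_F^2\ge\frac cN\sum_{m\ge1}a_m^2\cos^2mx.$$
The sum is at most $2K$ and its mean over $x$ is at least $K/4$. So it is at least $K/8$ on a set of measure at least $1/16$. Fix $x$ in this set.

The difference of two independent copies of $V(x)$ has the law of $2Z^\top A_xZ'$. By the Paley–Zygmund inequality, $|A_xZ'|_2^2\ge\|A_x\|_F^2/2$ with probability at least $1/12$. Conditioning on $Z'$ gives, for $\delta>0$,
$$2\,\mathbb P(|V(x)|\ge2\delta\Delta)\ge\mathbb P(|Z^\top A_xZ'|\ge2\delta\Delta)\ge cN^{-C\delta^2}.$$

Now let $H=\sqrt{N/2}\,\|(|V|-\delta\Delta)_+\|_2$, which is a 1-Lipschitz function of $Y_1$. For a small constant $\delta$,
$$\mathbb EH^2\ge c\delta^2KLN^{-C\delta^2}\ge4K^{2/3}.$$
Since $\operatorname{Var}H\le C$, we get $\mathbb EH\ge K^{1/3}$. But $H=0$ whenever $\|V\|_\infty\le\delta\Delta$, so the claim follows from Lemma 1(ii). ∎

### 6.4 Proof of Lemma 4

The polynomial $G(x)=(4K)^{-1}\sum_j\zeta_jf_{v^K}(x-x_j)$ has coefficients $v^K_{|m|}\hat\zeta(m)$. The kernels $f_{\phi^K}$ and $f_{\phi^{2K}}$ have average one over any translate of the grid, so $\|G\|_\infty\le6$. Let $G_+$ be the part of $G$ with frequencies $m\ge1$. Then
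$$f(x)=M_0/2+\tau K^{-\beta}\operatorname{Re}\{G_+(x)+G_+(-x)\}.$$
Consider the kernels $e^{ix}$ and $(e^{2ikx}+\frac12e^{3ikx})f_{\phi^k}(x)$ for $k=1,2,4,\dots$. Each has $L^1$ norm at most $3/2$, and their Fourier coefficients sum to $1\{m\ge1\}$. Convolving $G$ with them writes $G_+$ as a sum of $O(\log K)$ polynomials bounded by $9$. Their degrees are at most $1$ and $4k$ respectively, for dyadic $k<2K$.

By Bernstein's inequality, a polynomial $P$ of degree $k$ has Hölder seminorm at most $2k^\beta\|P\|_\infty$. So $G_+$ has seminorm at most $CK^\beta$, and $\|G_+\|_\infty\le C\log K$. A small $\tau$ gives the result. ∎

### 6.5 Proof of Lemma 5

We follow the construction of McGehee, Pigno and Smith (1981), starting from a block of size $r$ in order to control the $L^2$ norm.

List $[1,K]\setminus S$ in increasing order. From its beginning, cut consecutive blocks $B_0,\dots,B_R$ with $|B_j|=r4^j$ and $R$ maximal. Since $S$ is thin, $R+1\ge c\log(K/r)$. Put $P_j=|B_j|^{-1}\sum_{m\in B_j}e^{imx}$.

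The function $|P_j|$ is even and Lipschitz, so its Fourier coefficients $c_m$ are real, even and absolutely summable. Let $H_j=c_0+2\sum_{m<0}c_me^{imx}$. Then $\operatorname{Re}H_j=|P_j|$ and $\|H_j\|_2\le\sqrt2|B_j|^{-1/2}$. Define
$$F_{-1}=0,\qquad F_j=F_{j-1}e^{-H_j/4}+P_j/8.$$
Since $e^{-y/4}+y/8\le1$ on $[0,1]$, induction gives $\|F_R\|_\infty\le1$. Explicitly,
$$F_R=\frac18\sum_jP_jE_j,\qquad E_j=\exp\Big(-\frac14\sum_{l>j}H_l\Big).$$
Each $E_j$ has real coefficients, no positive frequencies, and modulus at most one. In particular $\|F_R\|_2\le r^{-1/2}/4$.

Since $|e^{-z}-1|\le|z|$ for $\operatorname{Re}z\ge0$, we have $\|P_j(E_j-1)\|_2\le\frac{\sqrt2}4|B_j|^{-1/2}$. The frequencies of $P_j(E_j-1)$ are at most $\max B_j$. On $[1,\max B_j]$, the sequence $\mu$ is the indicator of a set of size at most $\frac43|B_j|$. By Cauchy–Schwarz, the pairing of $\mu$ with the coefficients of $P_j(E_j-1)$ is less than $1/2$ in modulus. Its pairing with the coefficients of $P_j$ is one. Hence
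$$\sum_{m\ge1}\mu_m\hat F_R(m)\ge(R+1)/16.$$
The polynomial $F=\frac13F_R*f_{v^K}$ has all the required properties. ∎

### 6.6 Proof of Lemma 6

Put $R=\lceil K^{1/3}\rceil$, $t=K^{-2/3}$ and $m_0=\lceil K^{5/6}\rceil$. For $1\le j\le R$, let $y_j=\pi j/(R+1)$ and $k_j=jK/R$. Let $G$ be the even periodic function with $G(y_j+y)=\sin(k_j|y|)$ for $|y|\le t$, and $G=0$ elsewhere on $[0,\pi]$. Set
$$f(x)=M_0/2+\tau K^{-\beta}\{G*f_{v^K}(x)+(\log K)\cos m_0x\}.$$
Since $\|G*f_{v^K}\|_\infty\le3$, Bernstein's inequality shows that $f\in\mathcal F_\beta$ and $f\ge M_0/4$ for small $\tau$.

If $k<m_0$, the band omits $\sigma_{m_0}\ge\tau K^{-\beta}(\frac12\log K-1)$, and the claim follows.

If $m_0\le k\le K$, then
$$f-f_{1_{[0,k]}\sigma}=\tau K^{-\beta}(G*f_{v^K}-G*D_k),\qquad D_k(y)=\frac{\sin((k+\frac12)y)}{\sin(y/2)}.$$
Choose $j$ with $k\le k_j\le k+1/t$. For $|y|\le t$ we have $D_k(y)=2\sin(k_jy)/y+O(1/t)$. So the interval around $y_j$ contributes
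$$\frac2\pi\int_0^t\frac{\sin^2k_jy}y\,dy+O(1)\ge c\log K$$
to $G*D_k(y_j)$, because $k_jt\ge K^{1/6}$. The other intervals have total length $O(K^{-1/3})$ and lie at distance at least $cK^{-1/3}$ from $y_j$. They therefore contribute $O(1)$. ∎

### 6.7 Proof of Lemma 7

Write $b=b_{S,\zeta}$, and take $F$ from Lemma 5 with $r=\lceil4K/s\rceil$. Since $s\ge25$, we have $\sum_m\mu_m\hat F(m)\ge c\log s$. Also, for every $x$,
$$\sum_j|F(x_j-x)|^2=4K\|F\|_2^2\le s.$$
We use $F$ to bound a moment of a Rademacher sum from below, in the spirit of Montgomery-Smith (1990). Let
$$R_x=\prod_j\big(1+\varepsilon_j\operatorname{Re}F(x_j-x)\big)\big(1+\varepsilon_j'\operatorname{Im}F(x_j-x)\big).$$
Then $R_x\ge0$, $\mathbb ER_x=1$ and $\mathbb ER_x^2\le e^s$. By interpolation, the $L^{s/(s-1)}$ norm of $R_x$ is at most $e$. For $1\le m<2K$ we have $\mathbb ER_x\hat\zeta(m)=\hat F(m)e^{-imx}$. Hölder's inequality now gives
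$$2\sum_{m\ge1}\mu_m\hat F(m)\cos^2mx=\mathbb ER_xb(x)\le e\,(\mathbb E|b(x)|^s)^{1/s}.$$
Integrating over $x$ and using Jensen's inequality, we obtain $(\mathbb E\|b\|_s^s)^{1/s}\ge c\log s$.

The discrete Parseval identity gives $\|b\|_2^2\le2|\zeta|_2^2/(4K)$. By (14), $\|b\|_s$ is thus a seminorm of the signs with Lipschitz constant at most $\sqrt2K^{-1/s}$. Talagrand (1988) showed that a convex $\ell$-Lipschitz function of independent signs deviates from its median by more than $t$ with probability at most $4\exp(-ct^2/\ell^2)$. Integrating this tail shows that the median of $\|b\|_s$ is at least
$$c\log s-C\sqrt s\,K^{-1/s}\ge\tfrac c2\log s.$$
A second application of the same inequality proves the lemma. ∎
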